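# The Optimal Deterministic Guarantee for the Online Airplane Refueling Problem Is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far fast greedy guarantees for the Airplane Refueling Problem (ARP) extend when jobs arrive over time. The objective is to maximize $\sum_j w_j/C_j$ on one machine without preemption, and each job is revealed at its release date. No deterministic online algorithm guarantees more than $1/2$ of the offline optimum, and no randomized one guarantees more than $e/(e+1)$. The known greedy rule for ARP does not reach $0.48$ under any deterministic waiting policy. Our main result is that the bound $1/2$ is nevertheless exact: it is attained by a greedy rule that measures reward per unit of logarithmic time. A rounded version guarantees $(1-\varepsilon)/2$ in $O(\varepsilon^{-1}n\log n)$ time on a real RAM with logarithms. In the decision-tree model, $\Omega(n\log n)$ tests are necessary for any constant guarantee, even offline.

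**Keywords:** airplane refueling problem, online scheduling, greedy algorithms, competitive analysis, lower bounds

## 1 Introduction

The Airplane Refueling Problem (ARP) originates in a puzzle of Gamow and Stern [1] about aircraft that share fuel in flight. We consider its single-machine form with release dates. Let
$$J=\{1,\ldots,n\}$$
be a set of jobs, where job $j$ has a release date, a processing time and a weight
$$r_j\ge0,\qquad p_j>0,\qquad w_j>0.$$
A schedule chooses starting times $S_j\ge r_j$ so that the intervals $[S_j,C_j)$, with $C_j=S_j+p_j$, are disjoint. Idle time is allowed. The goal is to maximize
$$\sum_{j\in J}\frac{w_j}{C_j},$$
and $\operatorname{OPT}$ denotes the maximum. The classical ARP is the case in which all $r_j$ are zero.

An *online* algorithm learns of job $j$, together with $p_j$ and $w_j$, at time $r_j$. It does not know $n$ and cannot interrupt a job. It has *guarantee* $c$ if its value is at least $c\operatorname{OPT}$ on every instance. For a randomized algorithm, we require this of the expected value on every fixed instance.

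The classical problem is NP-hard by a recent result of Harks [2], and Gamzu and Segev [3] gave a PTAS for it. Lomachenko and Enikeev [4] analyzed the greedy rule, also used by Li et al. [5], that at time $t$ selects a job maximizing
$$\phi_j(t)=\frac{w_j}{p_j(t+p_j)}.$$
They proved a guarantee of $9/20$, raised to $1/2$ in a revised version, and gave an $O(n\log n)$ implementation. All of these results assume that the jobs are known in advance. The first version of [4] remarks that a convex-hull structure with insertions may be useful for online variants with arriving jobs. This raises the question of how much of the guarantee can survive. We know of no earlier competitive analysis for this objective without preemption.

The closest earlier work concerns online minimization of $\sum_jw_jC_j$. Hoogeveen and Vestjens [6] showed that no deterministic algorithm has a ratio below $2$, and Stougie and Vestjens [7] gave a randomized lower bound. Anderson and Potts [8] attained the ratio $2$ by selecting a job with the largest $w_j/p_j$ and postponing it until time $p_j$. Their argument uses the linearity of the cost. For the ARP, the better order of two jobs depends on when they start.

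We first establish limits. Adversaries of the kind used in [6, 7] show that a guarantee $c$ must satisfy
$$c\le\frac12\quad\text{(deterministic)},\qquad c\le\frac{e}{e+1}\approx0.731\quad\text{(randomized)}.$$
We also show that the direct analogue of the Anderson–Potts algorithm falls short. A deterministic algorithm that selects jobs by $\phi_j$ cannot guarantee $0.48$, however it chooses to wait.

The main work is to prove that the deterministic limit is exact. The priority $\phi_j$ divides the reward of a job by its length. We divide instead by its length on the logarithmic time axis, and use
$$\frac{w_j}{(t+p_j)\ln(1+p_j/t)}.$$
Together with a suitable priority for jobs that are still too long to start, this gives a deterministic online algorithm whose value $G$ satisfies
$$G\ge\frac12\operatorname{OPT}.$$
Thus the constant proved offline in the revised version of [4] can be retained with arriving jobs, by a different rule, and it cannot be improved there.

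Finally, we implement a rounded version with guarantee $(1-\varepsilon)/2$ in $O(\varepsilon^{-1}n\log n)$ time, on a real RAM with logarithms. In the decision-tree model, the order $n\log n$ is necessary for every constant guarantee, here and in [4].

## 2 Waiting Criterion and Limits on the Guarantee

Starting a long job early is dangerous, because a short and valuable job may arrive just afterwards. The following lemma adapts this observation from [6].

**Lemma 1 (Waiting criterion).** *If a deterministic online algorithm with guarantee $c$ starts a job $j$ at time $t$ on some instance, then*
$$c\le\frac{t}{t+p_j}.$$

*Proof.* Add a job with release date $t+\delta$, processing time $\delta$ and weight $W$, where $0<\delta<p_j$. The algorithm still starts $j$ at time $t$, so the new job completes after $t+p_j$. An offline schedule can complete it at $t+2\delta$. Hence
$$\frac{cW}{t+2\delta}\le\frac{W}{t+p_j}+\sum_{i\in J}\frac{w_i}{p_i}.$$
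Let $W\to\infty$ and then $\delta\to0$. ∎

**Theorem 2.** *No deterministic online algorithm has a guarantee larger than $1/2$.*

*Proof.* Take a single job with $r=0$ and $p=w=1$, so that $\operatorname{OPT}=1$. An algorithm with guarantee $c>0$ starts it at some time $t$, and $c\le1/(1+t)$. Lemma 1 gives $c\le t/(1+t)$. Adding the two inequalities yields $2c\le1$. ∎

The rule of [4] stays strictly below this limit.

**Theorem 3.** *Suppose that a deterministic online algorithm starts a job at time $t$ only if that job maximizes $\phi_j(t)$ among the released jobs not yet started. Then it does not have guarantee $12/25=0.48$.*

*Proof.* Suppose that it does. By Lemma 1, no job $j$ starts before $12p_j/13$. Release two jobs at time $0$, with
$$(p_1,w_1)=(1,6),\qquad(p_2,w_2)=(3,37).$$
We have $\phi_2(t)>\phi_1(t)$ for $t>17/19$, and $12/13>17/19$. Hence job $2$ is processed first, and it starts no earlier than $36/13$. The value is at most
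$$\frac{37}{75/13}+\frac{6}{88/13}<7.3.$$
The order $1,2$ gives $\operatorname{OPT}\ge6+37/4=15.25$, and $0.48\cdot15.25=7.32$. This is a contradiction. ∎

**Theorem 4.** *No randomized online algorithm has a guarantee larger than $e/(e+1)$.*

*Proof.* Let $s\in[0,\infty]$ be the random starting time of a single job with $r=0$ and $p=w=1$. A guarantee $c$ requires
$$\mathbb E\left[1-\frac1{1+s}\right]\le1-c.\tag{1}$$
Fix $t\in(0,1]$ and add a job with release date $t$, processing time $\delta$ and weight $W$. If $s<t$, this job completes after $1+s$. Otherwise it completes after $t$. Since $\operatorname{OPT}\ge W/(t+\delta)$, letting $W\to\infty$ and $\delta\to0$ gives
$$\mathbb E\left[\mathbb I_{\{s<t\}}\frac{1+s-t}{1+s}\right]\le1-c.\tag{2}$$
Integrate (2) against $\frac12e^{1-t}\,dt$ over $(0,1]$ and add (1). For $s<1$ we have
$$\int_s^1(1+s-t)e^{1-t}\,dt=1-s,$$
so the quantity under the combined expectation equals
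$$\frac{s}{1+s}+\frac{1-s}{2(1+s)}=\frac12.$$
For $s\ge1$ it is at least $1/2$. Therefore $\frac12\le(1-c)\bigl(1+\frac{e-1}2\bigr)$, which gives $c\le e/(e+1)$. ∎

## 3 The Logarithmic Greedy Algorithm

By Lemma 1, an algorithm with guarantee $1/2$ cannot start job $j$ before time $p_j$. For $t\ge p_j$, define
$$\gamma_j(t)=\frac{w_j}{(t+p_j)\ln(1+p_j/t)},\qquad g_j=\gamma_j(p_j)=\frac{w_j}{2p_j\ln2}.\tag{3}$$
A job that cannot start yet may still be worth waiting for. For $p_j/2\le t\le p_j$, define
$$\gamma_j(t)=g_j\log_2\frac{2t}{p_j}.\tag{4}$$

**Lemma 5 (Monotonicity).** *The priority $\gamma_j$ is nondecreasing on $[p_j/2,\infty)$.*

*Proof.* This is clear for (4). For $t\ge p_j$, write
$$\gamma_j(t)=\frac{w_j}{p_j}\,\kappa\!\left(\frac{p_j}t\right),\qquad\kappa(z)=\frac{z}{(1+z)\ln(1+z)}.$$
Since $2z/(2+z)\le\ln(1+z)\le z$ for $z>0$,
$$-\frac12\le(\ln\kappa)'(z)=\frac1{1+z}\left(\frac1z-\frac1{\ln(1+z)}\right)\le0.\tag{5}$$
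∎

Call job $j$ *available* at time $t$ if it was not started before $t$ and
$$t\ge a_j:=\max\{r_j,p_j/2\}.$$

**Logarithmic greedy algorithm.** Initialize $t:=0$ and repeat the following. If no job is available, advance $t$ until one is. Select an available job $b$ maximizing $\gamma_b(t)$, breaking ties arbitrarily.

- If $p_b\le t$, *run* $b$ during $[t,t+p_b)$ and set $t\leftarrow t+p_b$.
- If $p_b>t$, *pause for* $b$: leave the machine idle during $[t,p_b)$, regardless of arrivals, and set $t\leftarrow p_b$.

A pause does not commit the algorithm to running $b$ next. Denote the value of the resulting schedule by $G$.

Runs and pauses are called *steps*. Each job causes one run and at most one pause, so there are at most $2n$ steps. The *height* of a step that starts at $\sigma$ and selects $b$ is $\gamma_b(\sigma)$. Three properties follow directly from the definition:

- Every step $[\sigma,\tau)$ satisfies $0<\sigma<\tau\le2\sigma$.
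- The interval $[a_j,C_j)$ is covered by steps.
- If $j$ is available at $\sigma$, a step starting at $\sigma$ has height at least $\gamma_j(\sigma)$.

## 4 Competitive Guarantee

As in [4], we represent the value of the algorithm by an integral of its priority. We then cut this integral into level sets, in the spirit of the mean-busy-time arguments for linear costs [9]. Giving idle time a height is related to the auxiliary gap jobs of [8].

Let $S_j,C_j$ refer to the algorithm, and let $S_j^*,C_j^*$ refer to a fixed optimal schedule. Let $q(t)$ be the height of the step containing $t$, with $q(t)=0$ outside all steps. By (3), the run of $j$ contributes exactly $w_j/C_j$ to $\int q(t)\,dt/t$. Hence
$$\int_0^\infty\frac{q(t)}t\,dt=G+D,\qquad D=\sum_{\text{pauses }[\sigma,p_b)}\gamma_b(\sigma)\ln\frac{p_b}\sigma.\tag{6}$$
The algorithm does not earn the term $D$, which will cancel at the end.

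For $\lambda>0$, a *$\lambda$-block* is a maximal interval $[T,E)$ on which $q>\lambda$. It is a union of consecutive steps. By (6),
$$\int_0^\infty\sum_{\lambda\text{-blocks}}\ln\frac ET\,d\lambda=G+D.\tag{7}$$
A $\lambda$-block is *deferred* if $T$ is the end of a pause $[\sigma,p_b)$ for a job $b$ with $\lambda<g_b$. Define the *effective start* of a block by
$$T^+=\begin{cases}2\sigma&\text{if the block is deferred},\\T&\text{otherwise.}\end{cases}$$
Always $T\le T^+\le2T$. Moreover,
$$T^+\le2\sigma\quad\text{whenever a step }[\sigma,T)\text{ ends at }T.\tag{8}$$

**Lemma 6 (Start of a block).** *Let $a_j\le t\le S_j$ and $0<\lambda<\gamma_j(t)$. All steps starting in $[t,S_j]$, including the run of $j$, lie in one $\lambda$-block. This block satisfies $T^+\le2t$.*

*Proof.* These steps are consecutive. Job $j$ is available at the start of each, so by Lemma 5 their heights exceed $\lambda$.

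If $T\le t$, then $T^+\le2T\le2t$. If $T>t$, some step $[\sigma,T)$ ends at $T$. It is not in the block, so $\sigma<t$, and (8) applies. ∎

**Lemma 7 (Pauses).** *A deferred block following a pause for $b$ contains the run of $b$. Furthermore,*
$$\int_0^\infty\sum_{\lambda\text{-blocks}}\ln\frac{T^+}T\,d\lambda=D.\tag{9}$$

*Proof.* Consider a pause $[\sigma,p_b)$. Apply Lemma 6 with $j=b$ and $t=p_b$. For every $\lambda<g_b$, one $\lambda$-block contains $[p_b,C_b)$. It begins at $p_b$ exactly when $\lambda\ge\gamma_b(\sigma)$.

Thus the pause is followed by a deferred block exactly for $\gamma_b(\sigma)\le\lambda<g_b$. By (4), these blocks contribute
$$\bigl(g_b-\gamma_b(\sigma)\bigr)\ln\frac{2\sigma}{p_b}
=g_b\log_2\frac{p_b}{\sigma}\,\ln\frac{2\sigma}{p_b}
=\gamma_b(\sigma)\ln\frac{p_b}\sigma.$$
Summing over the pauses proves (9). ∎

We now distribute the value of each block among its steps. Call job $j$ *early* if $S_j\le S_j^*$, and *late* otherwise. For a late job put
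$$\mu_j=\gamma_j\bigl(\max\{S_j^*,p_j\}\bigr)\le\gamma_j(S_j).$$
Assign intervals to the steps of a $\lambda$-block as follows.

1. A pause $[\sigma,\tau)$, or the run $[\sigma,\tau)$ of an early job, receives $[2\sigma,2\tau)$.
2. The run of a late job $j$ with $\lambda<\mu_j$ and $T^+\le2S_j^*$ receives $[2S_j^*,2C_j^*)$.
3. The run of a late job $j$ with $\lambda<\mu_j$ and $T^+>2S_j^*$ receives two intervals, $[T^+,2p_j)$ and $[T^+,2T^+)$.

All other steps receive nothing.

For a late job with $\lambda<\mu_j$, Lemma 6 gives $T^+\le2\max\{S_j^*,p_j\}$. Consequently, rule 3 applies only when
$$S_j^*<T^+/2\le p_j\le C_j^*.\tag{10}$$
The intervals $(S_j^*,C_j^*]$ are disjoint, so rule 3 applies to at most one job in each block.

The *credit* of a step at level $\lambda$ is the sum of $\frac12\int_I dt/t$ over its intervals $I$. Its *total credit* is the integral of this credit over $\lambda$.

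**Lemma 8 (Block inequality).** *The credits in a block $[T,E)$ sum to at most*
$$\ln\frac ET-\frac12\ln\frac{T^+}T.$$

*Proof.* Let $m(t)$ be the number of assigned intervals containing $t$. The lengths of the intervals of a step sum to twice its length, or to zero. Hence
$$\int_0^\infty m(t)\,dt\le2(E-T).$$

The intervals from rule 1 are disjoint and lie in $[2T,\infty)$. The intervals from rule 2, together with the first interval from rule 3, lie in $[T^+,\infty)$. They are also disjoint, because each is contained in the interval $[2S_j^*,2C_j^*)$ of its job. The only other possible interval is $[T^+,2T^+)$. Since $T^+\le2T$, we obtain
$$m(t)\le2\,\mathbb I_{\{t\ge T^+\}}+\mathbb I_{\{2T\le t<2T^+\}}.\tag{11}$$

Put $\beta(t)=1/t-1/E$. This function is decreasing and changes sign at $E$. The sum of the credits is
$$\frac12\int_0^\infty\frac{m(t)}t\,dt\le\frac{E-T}E+\frac12\int_0^\infty m(t)\beta(t)\,dt.\tag{12}$$
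We claim that
$$\frac12\int_0^\infty m(t)\beta(t)\,dt\le\int_{T^+}^E\beta(t)\,dt+\frac12\int_{2T}^{2T^+}\beta(t)\,dt.\tag{13}$$
If $T^+=T$ or $E\ge2T^+$, this follows from (11) by dropping the part $t\ge E$.

In the remaining case, the block is deferred and $E<2T^+$. By Lemma 7, it contains the run of a job $b$ with $p_b=T$ and $\lambda<g_b$. Thus $E\ge2T\ge T^+$.

Job $b$ receives an interval of length at least $T^+$ whose right endpoint is at least $2T^+$. To see this, note that $\mu_b\ge g_b>\lambda$ if $b$ is late, so one of the three rules applies.

- Under rule 1, the length is $2T$ and the right endpoint is at least $4T$.
- Under rule 2, the length is $2T$ and the right endpoint is at least $T^++2T$.
- Under rule 3, take $[T^+,2T^+)$.

The final part of this interval, of length $2T^+-E\le T^+$, is a translate of $[E,2T^+)$ by a nonnegative amount. Since $\beta$ is decreasing and nonpositive on $[E,\infty)$,
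$$\int_E^\infty m(t)\beta(t)\,dt\le\int_E^{2T^+}\beta(t)\,dt.$$
Using (11) for $t<E$ now proves (13).

When (13) is substituted into (12), the terms in $1/E$ cancel. What remains is $\ln(E/T^+)+\frac12\ln(T^+/T)$, which is the stated bound. ∎

It remains to show that each job receives at least half of its optimal reward. The difficult jobs are those with $S_j^*<p_j$, which the optimum starts earlier than Lemma 1 permits. For them we must average over the levels.

Fix $p>0$ and $\theta\in(0,\infty]$, and define
$$F(t)=\min\left\{\log_2\frac{2p}t,\ \theta\right\},\qquad
U(y)=\begin{cases}y+1-e^{y-\theta},&y\le\theta,\\ \theta,&y\ge\theta.\end{cases}$$
For $\theta=\infty$, this means $U(y)=y+1$. The function $U$ is nondecreasing, concave and differentiable. It satisfies
$$U(y)\le\min\{y+1,\theta\},\qquad U(y)-U'(y)=\min\{y,\theta\}.\tag{14}$$
Therefore, for $0\le\eta'\le\eta$,
$$(1-\eta')\,U(y+\eta)+\eta'\min\{y+\eta,\theta\}=U(y+\eta)-\eta'\,U'(y+\eta)\ge U(y).\tag{15}$$

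**Lemma 9 (Averaging over levels).** *Let a step start at $\sigma$, and let $\mu\ge0$ be at most its height. For $0<\lambda<\mu$, let $T_\lambda^+$ be the effective start of the $\lambda$-block containing it. Then*
$$\int_0^\mu F(T_\lambda^+)\,d\lambda\ge\mu\,U\!\left(\log_2\frac p\sigma\right).$$

*Proof.* We use induction over the steps in time order. Put $y=\log_2(p/\sigma)$. By (14), every level with $T_\lambda^+=\sigma$ satisfies $F(T_\lambda^+)\ge U(y)$. This settles the case in which no step ends at $\sigma$.

Otherwise, let the preceding step be $[\sigma_0,\sigma)$, with height $\mu_0$, and put $\eta=\log_2(\sigma/\sigma_0)$. At levels below $\min\{\mu,\mu_0\}$, the two steps share a block. By induction, the integral over these levels is at least
$$\min\{\mu,\mu_0\}\,U(y+\eta).$$
Since $U(y+\eta)\ge U(y)$, we are done unless the block is deferred at some level in $[\mu_0,\mu)$.

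In that case, the preceding step is a pause for a job $b$, and $\mu_0=(1-\eta)g_b$ by (4). Put
$$\mu_1=\min\{\mu,g_b\},\qquad\eta'=1-\mu_0/\mu_1\in[0,\eta].$$
For $\mu_0\le\lambda<\mu_1$ we have $T_\lambda^+=2\sigma_0$, so $F(T_\lambda^+)=\min\{y+\eta,\theta\}$. By (15), the integral over $(0,\mu_1)$ is at least $\mu_1U(y)$. All remaining levels have $T_\lambda^+=\sigma$. ∎

**Lemma 10 (Credit of a job).** *The run of each job $j$ has total credit at least $w_j/(2C_j^*)$.*

*Proof.* If $j$ is early, its total credit is
$$\frac12\gamma_j(S_j)\ln\frac{C_j}{S_j}=\frac{w_j}{2C_j}\ge\frac{w_j}{2C_j^*}.$$
If $j$ is late and $S_j^*\ge p_j$, then (10) excludes rule 3. Its total credit is
$$\frac12\gamma_j(S_j^*)\ln\frac{C_j^*}{S_j^*}=\frac{w_j}{2C_j^*}.$$

Now suppose that $S_j^*<p_j$. Then $j$ is late and $\mu_j=g_j$. Define $F$ and $U$ with
$$p=p_j,\qquad\theta=\log_2\frac{C_j^*}{2S_j^*}\in(0,\infty].$$
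For $\lambda<g_j$, let $T_\lambda^+$ belong to the block containing the run of $j$. The credit at this level is $\frac12\ln(C_j^*/S_j^*)$ under rule 2, and $\frac12\ln(4p/T_\lambda^+)$ under rule 3. In either case it is at least
$$\frac{\ln2}2\bigl(1+F(T_\lambda^+)\bigr).\tag{16}$$
We claim that
$$\int_0^{g_j}F(T_\lambda^+)\,d\lambda\ge g_j\,U(0).\tag{17}$$

Since $r_j\le S_j^*<p$, we have $a_j<p\le S_j$. Hence some step $[\sigma,\tau)$ satisfies $\sigma<p\le\tau$, and necessarily $\sigma\ge p/2$. By Lemma 6 with $t=p$, the block of $j$ contains $[\tau,C_j)$ at every level $\lambda<g_j$. It therefore begins either at $\tau$ or no later than $\sigma$. By (8) in the first case and $T^+\le2T$ in the second,
$$T_\lambda^+\le2\sigma.$$

If $r_j>\sigma$, then $T_\lambda^+<2S_j^*$. Since $C_j^*<2p$, this gives $F(T_\lambda^+)=\theta\ge U(0)$, and (17) follows.

If $r_j\le\sigma$, then $j$ is available at $\sigma$. Put $\eta=\log_2(p/\sigma)\in(0,1]$. The step $[\sigma,\tau)$ has height at least
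$$\gamma_j(\sigma)=(1-\eta)g_j.$$
At levels below $(1-\eta)g_j$, it lies in the block of $j$. By Lemma 9, these levels contribute at least $(1-\eta)g_jU(\eta)$ to (17). At the other levels,
$$F(T_\lambda^+)\ge F(2\sigma)=\min\{\eta,\theta\}.$$
Now (15), with $y=0$ and $\eta'=\eta$, proves (17).

Finally, $U(0)=1-e^{-\theta}\ge1-2^{-\theta}$. By (3), (16) and (17), the total credit is at least
$$\frac{w_j}{4p}\left(2-\frac{2S_j^*}{C_j^*}\right)=\frac{w_j}{2C_j^*}.$$
∎

**Theorem 11.** *For every instance and every choice of ties, the logarithmic greedy algorithm satisfies*
$$G\ge\frac12\operatorname{OPT}.$$
*Hence the optimal guarantee of a deterministic online algorithm is exactly $1/2$.*

*Proof.* By rule 1, the total credits of the pauses sum to $D/2$. By Lemma 10, those of the runs sum to at least $\operatorname{OPT}/2$. Sum Lemma 8 over the blocks and integrate over $\lambda$. Using (7) and (9), we obtain
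$$\frac12\operatorname{OPT}+\frac D2\le(G+D)-\frac D2.$$
This is the stated inequality. Optimality follows from Theorem 2. ∎

## 5 A Near-Linear Implementation

Scanning the available jobs at each step takes $O(n^2)$ priority evaluations in total. Rounding the priorities removes the scan at a small loss.

**Theorem 12 (Fast implementation).** *For every $\varepsilon\in(0,1)$, there is a deterministic online algorithm with guarantee $(1-\varepsilon)/2$ that uses $O(\varepsilon^{-1}n\log n)$ time and $O(n)$ space on a real RAM with unit-cost logarithms.*

*Proof.* Let $K=\lceil1/(2\varepsilon)\rceil$. Keep (4), and for $t\ge p_j$ replace $\gamma_j(t)$ by
$$\widehat\gamma_j(t)=\frac{w_j}{p_j}\,\kappa\!\left(\frac{\lceil Kp_j/t\rceil}K\right).$$
This priority is nondecreasing and equals $g_j$ at $t=p_j$. By (5),
$$(1-\varepsilon)\gamma_j(t)\le\widehat\gamma_j(t)\le\gamma_j(t).$$

Section 4 uses the exact value of $\gamma_j(t)$ for $t>p_j$ in only two places.

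- In (6) and (7), the left-hand sides are now at most $G+D$, which is the direction needed.
- In the first two cases of Lemma 10, the total credit is now at least $(1-\varepsilon)w_j/(2C_j^*)$.

Hence $G\ge(1-\varepsilon)\operatorname{OPT}/2$.

Store the available jobs with $p_j\le t$ in a heap ordered by $\widehat\gamma_j(t)$. The key of job $j$ changes only at the times $Kp_j/k$, for $k=1,\ldots,K-1$. For an available job with $p_j>t$, equation (4) reads
$$\gamma_j(t)=\bigl\langle(g_j,\,-g_j\log_2p_j),\ (\log_2(2t),\,1)\bigr\rangle.$$
As in [4], finding the best such job is an extreme-point query, with coincident points grouped in lists. The structure of Brodal and Jacob [10] uses linear space, answers these queries in $O(\log n)$ time, and supports insertions and deletions in $O(\log n)$ amortized time.

An event queue stores the next change of status or key for each released job that has not started. At each decision, we process the events that are due and compare the best job in the heap with the best job on the hull. There are $O(Kn)$ events and at most $2n$ steps, each costing $O(\log n)$ amortized time. ∎

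The order $n\log n$ cannot be reduced by accepting a weaker constant. Consider decision trees in which each internal node performs an arbitrary test of the input with at most three outcomes, and each leaf specifies a job order. This model includes real-RAM algorithms in which the input affects the output order only through comparisons of computed real numbers.

**Theorem 13.** *Fix $c>0$. A deterministic decision tree with guarantee $c$ on all $n$-job instances has depth $\Omega(n\log n)$, even if all release dates are zero.*

*Proof.* Let $n\ge2$. For each permutation $\pi$ of $\{1,\ldots,n\}$, consider the instance
$$p_j=w_j=n^{\pi(j)}.$$
Increasing order gives $C_j\le2p_j$, so $\operatorname{OPT}\ge n/2$.

In a given order, call a job a *record* if it is longer than all its predecessors. A record contributes at most $1$, and any other job contributes at most $1/n$. The output must therefore have at least $k=cn/2-1$ records.

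Fix an output order, choose $\pi$ uniformly at random, and let $R$ be the number of records. The ranks of the $i$th job among the first $i$ jobs are independent and uniform. Hence
$$\mathbb E\bigl[n^R\bigr]=\prod_{i=1}^n\left(1+\frac{n-1}i\right)=\binom{2n-1}n\le4^n.$$
By Markov's inequality, one order is acceptable for at most a fraction $4^n/n^k$ of the instances. The tree thus has at least $n^k/4^n$ leaves, and its depth is at least $\frac c2n\log_3n-O(n)$. ∎

## 6 Conclusions

With arriving jobs and no preemption, the best deterministic guarantee for the ARP objective is exactly $1/2$. The priority $\phi_j$ cannot reach it under any deterministic waiting policy, while the logarithmic priority does. Every fixed guarantee below $1/2$ is attainable in $O(n\log n)$ time on a real RAM with logarithms, and this order is optimal in the decision-tree model.

Theorems 2–4 concern online algorithms only. They do not bound the offline approximation ratio of the rule in [4]. For randomized online algorithms, our results place the optimal guarantee between $1/2$ and $e/(e+1)$. We leave open its exact value, and whether the guarantee $1/2$ itself can be attained online in $O(n\log n)$ time.
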